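# A Short Proof of the Identification of the Intergenerational Elasticity with Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifetime incomes are seldom recorded in full, so their persistence across generations must be inferred from partial histories. Puerta-Cuartas (2026) identifies the intergenerational elasticity from such histories under missing-at-random and orthogonality conditions, deriving its numerator and denominator separately. I obtain both from a single identity for the error made when two incomes in a product are replaced by their predictions. The argument uses only elementary properties of conditional expectations. It proves a strictly more general theorem, because the mean independence condition on children's income is never needed. The same identity gives the exact bias of the identifying formula when the orthogonality conditions fail. I correct two misprints in the original statement and show by example that both corrections are necessary.

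*JEL:* C14; J62

*Keywords:* Intergenerational mobility, nonparametric identification, missing data.

## I. Introduction

Questions about economic mobility concern whole working lives, while the data used to answer them usually cover a few years of each. The intergenerational elasticity (IGE), the slope in a regression of children's permanent log income on that of their fathers, is the leading example. Short income averages attenuate this slope (Solon, 1992) and make it depend on the ages at which the two generations are observed (Jenkins, 1987; Haider and Solon, 2006).

One remedy is to predict the missing incomes. Björklund and Jäntti (1997) predict fathers' incomes from an auxiliary sample, and Mello, Nybom and Stuhler (2025) predict children's income profiles, letting their growth depend on family background. Puerta-Cuartas (2026, Theorem 1) gives conditions under which predictions recover the IGE exactly. The formula combines the conditional income profiles of both generations with fathers' conditional second moments at nearby ages.

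This paper gives a shorter proof of that theorem. The key observation is that a father's prediction error is orthogonal to every predicted income, of either generation and at any age. Replacing two incomes by their predictions therefore changes their expected product by a single term, provided one of the incomes is the father's. The theorem's two orthogonality assumptions say precisely that these terms add up to zero, one assumption for the numerator and one for the denominator.

The ingredients are classical. Equating a regression among respondents with the population regression is the standard use of missingness at random (Rubin, 1976). When all predictions use the same covariates, the central identity reduces to the law of total covariance. The residual covariance in that law is the familiar obstacle in statistical matching (Sims, 1972; Rodgers, 1984). Related bias calculations for imputed parental income appear in Jerrim, Choi and Simancas (2016) and Del Pizzo, Nybom and Stuhler (2026). The model, the identifying formula, and the use of prediction errors to derive it are due to Puerta-Cuartas (2026).

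The paper makes two contributions. First, it replaces the separate derivations of the numerator and the denominator by one calculation, which needs one assumption fewer. Second, it clarifies the role of the remaining assumptions, including the exact bias from violating the orthogonality conditions.

Section II states the theorem and compares the two proofs. Section III examines the assumptions, and Section IV concludes. Appendix A contains the complete proof of the theorem, and Appendix B proves the supplementary results.

## II. Identification of the IGE with Incomplete Data

### A. Nonparametric Identification

Let $Y_{gt}$ be the log income at age $t\in\{1,\dots,T\}$ of the child ($g=c$) or the father ($g=f$), and let $D_{gt}\in\{0,1\}$ indicate that it is recorded. The researcher knows the distribution of
$$
W=\big((D_{gt}Y_{gt},\,D_{gt})_{g,t},\;X\big),
$$
where $X$ collects the family's characteristics. A subvector $X_{gt}$ of $X$ is used to predict $Y_{gt}$. A subvector $X_{ftj}$, containing both $X_{ft}$ and $X_{fj}$, is used for the father's pair of ages $(t,j)$, with $X_{ftt}=X_{ft}$. The prediction errors are
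$$
\epsilon_{gt}:=Y_{gt}-\mathbb E[Y_{gt}\mid X_{gt}].
$$
Fix $h\ge 0$. An ordered pair of ages is *nearby* if $|t-j|\le h$ and *distant* otherwise.

**Definition** (Permanent income and the IGE). *Permanent income is $Y_g^P:=\frac1T\sum_{t=1}^T Y_{gt}$, and the IGE is*
$$
\beta_0:=\frac{\operatorname{Cov}(Y_c^P,Y_f^P)}{\operatorname{Var}(Y_f^P)}. \tag{1}
$$

As is implicit in the original theorem, annual incomes have finite second moments and $\operatorname{Var}(Y_f^P)>0$.

Regressions among respondents have their usual meaning. For an integrable $Z$, covariates $U$, and an indicator $D$ with $\mathbb E[D\mid U]>0$ almost surely,
$$
\mathbb E[Z\mid U,D=1]=\frac{\mathbb E[DZ\mid U]}{\mathbb E[D\mid U]}. \tag{2}
$$

**Assumption 1-NP** (Conditional Mean Independence and Orthogonality).

*i. For all $t,j$, $\;\mathbb E[Y_{ft}\mid X_{ft},X_{ftj},X_{cj}]=\mathbb E[Y_{ft}\mid X_{ft}]$.*

*ii. $\;\frac1T\sum_{t=1}^T\mathbb E[\epsilon_{ct}Y_f^P]=0$.*

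*iii. $\;\frac1{T^2}\sum_{|t-j|>h}\mathbb E[\epsilon_{ft}\epsilon_{fj}]=0$.*

Part *i* says that covariates belonging to another age, or to the child, do not improve the prediction of the father's income. Parts *ii* and *iii* restrict only sums, so the individual covariances may be nonzero.

**Assumption 2-NP** (Missing At Random).

*i. For all $t$, $\;Y_{ct}\perp D_{ct}\mid X_{ct}$ and $\Pr(D_{ct}=1\mid X_{ct})>0$ almost surely.*

*ii. For all $|t-j|\le h$, $\;(Y_{ft},Y_{fj})\perp(D_{ft},D_{fj})\mid X_{ftj}$ and $\Pr(D_{ft}=D_{fj}=1\mid X_{ftj})>0$ almost surely.*

The case $j=t$ of part *ii* covers a father's income at a single age. No father needs to be observed at two distant ages.

**Theorem 1.** *Under Assumptions 1-NP and 2-NP, the distribution of $W$ determines the IGE through*
$$
\beta_0=\frac{\mathbb E\Big[\sum_{t=1}^T(\mu_{ct}-\mu_c^P)\sum_{j=1}^T(\mu_{fj}-\mu_f^P)\Big]}
{\mathbb E\Big[\sum_{|t-j|\le h}\sigma_{tj}+\sum_{|t-j|>h}(\mu_{ft}-\mu_f^P)(\mu_{fj}-\mu_f^P)\Big]}, \tag{3}
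$$
*where*
$$
\begin{aligned}
\mu_{gt}&:=\mathbb E[Y_{gt}\mid X_{gt},D_{gt}=1],\qquad \mu_g^P:=\frac1T\sum_{t=1}^T\mathbb E[\mu_{gt}],\\
\sigma_{tj}&:=\mathbb E\big[(Y_{ft}-\mu_f^P)(Y_{fj}-\mu_f^P)\mid X_{ftj},D_{ft}=D_{fj}=1\big].
\end{aligned}
$$

### B. Relation to the Original Statement and Proof

Theorem 1 has the conclusion of Puerta-Cuartas (2026, Theorem 1) under fewer hypotheses. The original also requires observation probabilities to be less than one, and its Assumption 1-NP.*i*.1 imposes
$$
\mathbb E[Y_{ct}\mid X_{ct},X_{cj},X_{fj}]=\mathbb E[Y_{ct}\mid X_{ct}]\quad\text{for all }t,j. \tag{4}
$$
Neither requirement is used here.

In two places the printed statement disagrees with its own proof, and I follow the proof. First, the statement omits the factor $1/T$ from $\mu_g^P$, although its appendix includes it. Second, the missing-at-random and overlap conditions for fathers are printed for $t-j>h$, although the surrounding text and the proof apply them to nearby ages. Proposition 1 below shows that the theorem is false if either misprint is taken literally.

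To my knowledge, the only earlier proof is the one in Appendix B of that paper. The identification result of An, Wang and Xiao (2022) rests on a different, measurement-error model. The earlier proof is elementary, and runs through five displayed chains with more than twenty equalities in all. For the numerator, it enlarges the conditioning set of the child's profile, iterates expectations, and then shrinks the set again. This is where (4) enters. For the denominator, it conditions on $X_{ftj}$ and expands both incomes into predictions and errors. Missingness at random is invoked separately for the means, the numerator, and the denominator.

The proof in Appendix A removes the observation indicators once, at the outset. It then applies the identity
$$
yy'-mm'=(y-m)\,y'+m\,(y'-m') \tag{5}
$$
to two incomes $y,y'$ and their predictions $m,m'$. In both the numerator and the denominator, $y'$ is a father's income. The last term of (5) thus involves only a father's error, and one orthogonality relation removes it in both places. No prediction changes its conditioning set, which is why (4) is unnecessary.

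## III. The Role of the Identification Assumptions

Parts *ii* and *iii* of Assumption 1-NP enter only in the last step of the proof. Omitting that step shows what formula (3) measures when they fail.

**Corollary 1.1** (Exact Bias of the Identifying Formula). *Let Assumptions 1-NP.i and 2-NP hold. Write $a$ and $b$ for the left-hand sides of 1-NP.ii and 1-NP.iii, and suppose that $b\neq\operatorname{Var}(Y_f^P)$. Then the right-hand side of (3) equals*
$$
\beta_0+\frac{\beta_0\,b-a}{\operatorname{Var}(Y_f^P)-b}.
$$
*In particular, it equals $\beta_0$ if and only if $a=\beta_0 b$.*

Suppose that $\beta_0>0$ and $b<\operatorname{Var}(Y_f^P)$. Transmission that the child's covariates miss ($a>0$) then pushes the formula down, while persistence that the father's covariates miss ($b>0$) contributes an upward bias. Evidence that $a=0$ therefore does not suffice to validate (3).

The next result justifies the two corrections made in Section II.B.

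**Proposition 1** (Necessity of the Corrections). *Let $T\ge2$ and $h\ge1$. The following statements hold even if (4) is imposed and all observation probabilities are less than one.*

*(a) If $1/T$ is omitted from $\mu_g^P$, equation (3) can fail under Assumptions 1-NP and 2-NP.*

*(b) If Assumption 2-NP.ii is imposed only for distant pairs and single ages, the distribution of $W$ need not determine $\beta_0$.*

Finally, the different treatment of the two generations cannot be reversed.

**Proposition 2** (Asymmetry Between Generations).

*(a) Assumptions 1-NP and 2-NP do not imply (4).*

*(b) Equation (3) can fail if Assumption 1-NP.i is replaced by (4).*

Part (a) shows that Theorem 1 covers populations that the original theorem excludes.

## IV. Conclusions

Identification of the IGE from incomplete income histories follows from one comparison between products of incomes and products of predictions. The comparison treats the numerator and the denominator together, requires mean independence only for fathers, and gives the exact bias when the orthogonality conditions fail.

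These results concern identification alone. Puerta-Cuartas (2026) also uses (4) to construct a locally robust estimator, and I do not claim that it can be dropped there. Finding the orthogonal moment under the weaker assumptions of Theorem 1 is a natural next step.

## Appendix A: Proof of Theorem 1

By (2), the quantities $\mu_{gt}$, $\mu_g^P$ and $\sigma_{tj}$ involve incomes only through the observed products $D_{gt}Y_{gt}$. The right-hand side of (3) is thus determined by the distribution of $W$, and it remains to prove the equality.

If $Z\perp D\mid U$, the numerator of (2) factors, so $\mathbb E[Z\mid U,D=1]=\mathbb E[Z\mid U]$. By Assumption 2-NP, the conditioning on being observed can therefore be deleted from $\mu_{gt}$ and, taking $D=D_{ft}D_{fj}$, from $\sigma_{tj}$ for nearby pairs. In particular, $\mu_g^P=\mathbb E[Y_g^P]$. Define the square-integrable variables
$$
y_{gt}:=Y_{gt}-\mu_g^P,\qquad m_{gt}:=\mu_{gt}-\mu_g^P=y_{gt}-\epsilon_{gt}.
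$$
Expanding (1), the claim (3) reads
$$
\frac{\sum_{t,j}\mathbb E[y_{ct}y_{fj}]}{\sum_{t,j}\mathbb E[y_{ft}y_{fj}]}
=\frac{\sum_{t,j}\mathbb E[m_{ct}m_{fj}]}{\sum_{|t-j|\le h}\mathbb E[y_{ft}y_{fj}]+\sum_{|t-j|>h}\mathbb E[m_{ft}m_{fj}]}. \tag{A1}
$$

By Assumption 1-NP.*i*, $\epsilon_{fj}$ has mean zero given $(X_{fj},X_{fjt},X_{ct})$, and these covariates determine both $m_{ct}$ and $m_{ft}$. Hence $\mathbb E[m_{gt}\epsilon_{fj}]=0$ for all $g,t,j$. Taking expectations in $y_{gt}y_{fj}-m_{gt}m_{fj}=\epsilon_{gt}y_{fj}+m_{gt}\epsilon_{fj}$ gives
$$
\mathbb E[y_{gt}y_{fj}]-\mathbb E[m_{gt}m_{fj}]=\mathbb E[\epsilon_{gt}y_{fj}]=
\begin{cases}
\mathbb E[\epsilon_{ct}Y_{fj}] & \text{if } g=c,\ \text{since } \mathbb E[\epsilon_{ct}]=0,\\[2pt]
\mathbb E[\epsilon_{ft}\epsilon_{fj}] & \text{if } g=f,\ \text{since } \mathbb E[\epsilon_{ft}m_{fj}]=0.
\end{cases} \tag{A2}
$$
The first case sums to zero over all pairs by Assumption 1-NP.*ii*, so the numerators in (A1) agree. The second sums to zero over distant pairs by Assumption 1-NP.*iii*, so the denominators agree, and both equal $T^2\operatorname{Var}(Y_f^P)>0$. *Q.E.D.*

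## Appendix B: Proofs for Section III

### B1. Proof of Corollary 1.1

Up to and including (A2), Appendix A uses only Assumptions 1-NP.*i* and 2-NP. The first case of (A2) sums to $T^2a$ over all pairs, and the second sums to $T^2b$ over distant pairs. The right-hand side of (3) therefore equals
$$
\frac{\beta_0\operatorname{Var}(Y_f^P)-a}{\operatorname{Var}(Y_f^P)-b}
=\beta_0+\frac{\beta_0\,b-a}{\operatorname{Var}(Y_f^P)-b}.\qquad Q.E.D.
$$

### B2. Proof of Proposition 1

Let $R$, $S$ and $B$ be independent, with $R$ and $S$ uniform on $\{-1,1\}$ and $B$ uniform on $\{0,1\}$. Set every $D_{gt}$ equal to $B$ and every covariate vector equal to $R$. All observation probabilities are then $1/2$. Assumption 1-NP.*i* and condition (4) hold because the conditioning sets coincide.

(a) Take $Y_{ct}=R$ and $Y_{ft}=1+R$. Every income is a function of $R$, so the remaining assumptions hold, and $\beta_0=1$. Without the factor $1/T$ we would have $\mu_c^P=0$ and $\mu_f^P=T$. The right-hand side of (3) would then be $1/\big(1+(T-1)^2\big)\ne1$.

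(b) Take $Y_{f1}=R+S$ and $Y_{f2}=R+S'$, and let all other incomes of both generations equal $R$. In a first population $S'=S$, and in a second $S'=(2B-1)S$. In both, $S'$ is uniform on $\{-1,1\}$ and independent of $(R,B)$.

The only nonzero prediction errors are $\epsilon_{f1}=S$ and $\epsilon_{f2}=S'$. Since ages 1 and 2 are nearby, Assumption 1-NP holds. Each single income and each distant pair of incomes is a function of $(R,S)$ or of $(R,S')$, and is hence independent of $B$ given $R$. Both populations thus satisfy the assumptions in (b).

They also generate the same $W$, because $S'=S$ whenever incomes are observed. In both, $\operatorname{Cov}(Y_c^P,Y_f^P)=1$. However, $Y_f^P$ equals $R+2S/T$ in the first and $R+2BS/T$ in the second. The two elasticities are therefore $1/(1+4/T^2)$ and $1/(1+2/T^2)$. *Q.E.D.*

### B3. Proof of Proposition 2

Keep $R$, $S$, $B$ and $D_{gt}=B$ as in B2, and let $X=(R,S)$. In both examples, $B$ is independent of all incomes and covariates, so Assumption 2-NP holds.

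(a) Take $X_{ct}=R$, $X_{ft}=X_{ftj}=(R,S)$, $Y_{ct}=R+S$ and $Y_{ft}=R$. Fathers' errors vanish, and $\epsilon_{ct}=S$ is orthogonal to $Y_f^P=R$, so Assumption 1-NP holds. The two sides of (4) are $R+S$ and $R$, so (4) fails.

(b) Take $X_{ct}=(R,S)$, $X_{ft}=X_{ftj}=R$, $Y_{ct}=S$, $Y_{f1}=R+S$, and $Y_{ft}=R$ for $t\ge2$. The only nonzero error is $\epsilon_{f1}=S$, so (4) and parts *ii* and *iii* of Assumption 1-NP hold. The numerator of (3) is $T^2\,\mathbb E[SR]=0$, whereas $\operatorname{Cov}(Y_c^P,Y_f^P)=1/T>0$. *Q.E.D.*
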